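# Existence Results and Optimal Control for Quasi Mixed Equilibrium Problems: How Many Quasimonotone Translates Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract** Existence theorems based on stable quasimonotonicity require $F-z$ to be quasimonotone for all $z$ in a set $Z$ that contains the values of the perturbation or of the control. We ask how small $Z$ can be if it is fixed in advance. In a reflexive Banach space, three non-collinear points suffice when $F$ is lower hemicontinuous and has these quasimonotone translates on an open convex neighborhood of the constraint set $K$. They also suffice on $K$ itself when $F$ is Lipschitz on bounded sets and the points are non-collinear on $\operatorname{span}(K-K)$. Under boundedness or coercivity, this gives solutions and optimal controls with no stability assumption involving the perturbations. We also prove two exact criteria. In infinite dimensions, $Z$ guarantees that $F(x)=\zeta$ is solvable for all coercive demicontinuous $F$ if and only if $\zeta\in\overline Z$ or $Z\cup\{\zeta\}$ is not collinear. For bounded demicontinuous mappings given only on $K$, we characterize the connected sets $Z$ that guarantee solvability on all bounded closed convex $K$.

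**Keywords** Quasi mixed equilibrium · Stable quasimonotonicity · Brézis pseudomonotonicity · Optimal control · Hemivariational inequality

**Mathematics Subject Classification** 47H05 · 47J20 · 49J40 · 90C33

## 1 Introduction

Adding a constant can destroy the quasimonotonicity of a mapping $F$. Perturbed problems are therefore studied under *stable* generalized monotonicity, which asks that $F-z$ be quasimonotone or pseudomonotone for every $z$ in a set $Z$. This approach was used by He [13] for variational inequalities and by Zhang and He [22] for hemivariational inequalities, and it was developed in [18, 19, 21]. Liu, Migórski and Zeng [17] extended it to quasi mixed equilibrium problems and their optimal control.

In these existence results the set $Z$ is dictated by the data. For a hemivariational inequality it is built from the generalized gradients of the superpotential. In [17, Theorem 4.2] it is the range of the control operator $B$.

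This requirement is strong. Hadjisavvas [12], improving on Isac and Motreanu [14], proved that $F$ is monotone on a convex set $K$ if $F-z$ is quasimonotone for all $z$ on a straight line whose direction does not annihilate $K-K$. So for a variational inequality with a linear control that acts nontrivially, the hypothesis of [17, Theorem 4.2] admits only monotone mappings. Stability with respect to small sets does not force monotonicity, as the work of An [2] on $s$-quasimonotone maps shows. However, the theorems above give no information about loads outside $Z$.

We therefore ask: *which fixed sets $Z$ guarantee solvability for loads and perturbations that are unrelated to $Z$?* We obtain three answers in a reflexive space $E$.

1. **Three points suffice.** Suppose that three non-collinear translates of a lower hemicontinuous mapping are quasimonotone on an open convex set containing $K$. Then the mapping is pseudomonotone on $K$ in the sense of Brézis. The same holds without a neighborhood if the mapping is Lipschitz on bounded sets and the points are non-collinear on $\operatorname{span}(K-K)$ (Theorem 3.2). Under boundedness or coercivity, solutions and optimal controls then exist (Theorems 3.3 and 4.1).

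2. **Collinear sets leave gaps.** If $\dim E=\infty$, the right-hand sides that $Z$ guarantees for all coercive demicontinuous equations are exactly those $\zeta$ for which $\zeta\in\overline Z$ or $Z\cup\{\zeta\}$ is not collinear (Theorem 3.4).

3. **Without a neighborhood or a Lipschitz bound, much more is needed.** A connected set $Z$ works for all bounded demicontinuous mappings on all bounded closed convex sets if and only if it is not *thin* (Theorem 3.5). For bounded $Z$, this means that $\sup_{z\in Z}|\langle z,\cdot\rangle|$ is an equivalent norm on a closed subspace of finite codimension.

Other existence results beyond monotonicity assume a topological condition. Examples are Brézis-type conditions in [8], and compactness, weak-to-norm semicontinuity or Condition (M) in the recent work [7]. Here the topological condition is derived from the translates. It is known that generalized monotonicity detects only the directions of the values of a mapping (see [3, 11]). Our starting point is that directions seen from three non-collinear points determine a position. The passage from Brézis pseudomonotonicity to existence is classical [5, 6].

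Section 2 fixes the setting. Section 3 contains the existence theorems and their converses. Section 4 treats optimal control, and Sect. 5 treats hemivariational inequalities.

## 2 Preliminaries

Throughout, $E$ is a real reflexive Banach space, $K\subset E$ is nonempty, closed and convex, and $D\supset K$ is convex. The mapping $F:D\rightrightarrows E^*$ has nonempty values, and $Z\subset E^*$ is nonempty. We write $\rightharpoonup$ for weak convergence. A set is *collinear* if it lies in an affine line.

For a load $\zeta\in E^*$ we consider the problem

$$
\begin{cases}\text{Find } x\in K \text{ and } x^*\in F(x)\text{ such that}\\ \langle x^*-\zeta,f(x,y)\rangle+g(x,y)+h(x,y)\ge0,\quad\forall y\in K.\end{cases}\tag{2.1}
$$

We make the following standing assumptions.

- The mapping $f:D\times D\to E$ satisfies $f(x,y)=-f(y,x)$ and $f(x,y)=A(x)(y-x)$, where each $A(x)$ is a bounded linear operator on $E$.
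- The bifunctions $g,h:K\times K\to\mathbb R$ vanish on the diagonal, are convex in the second variable, and are weakly sequentially upper semicontinuous (u.s.c.) in the first.

For open $D$, the assumption on $f$ is equivalent to that of [17, Theorem 3.3]. The main case is $f(x,y)=y-x$. Note that $f(\cdot,y)=A(y)(y-\cdot)$ is weakly continuous and bounded on bounded sets. By the Eberlein–Šmulian theorem, $g(\cdot,y)$ and $h(\cdot,y)$ are weakly u.s.c. along bounded nets.

**Definition 2.1** $F$ is *$(f,Z)$-quasimonotone* on $D$ if
$$\langle x^*-z,f(x,y)\rangle>0\ \Longrightarrow\ \langle y^*-z,f(x,y)\rangle\ge0$$
for all $z\in Z$, $x,y\in D$, $x^*\in F(x)$ and $y^*\in F(y)$. When $f(x,y)=y-x$, we say that $F$ is *$Z$-quasimonotone*.

Thus stable $(f,0,0)$-quasimonotonicity with respect to $Z$ in the sense of [17] is $(f,Z\cup\{0\})$-quasimonotonicity. The data $g,h,\zeta$ do not enter Definition 2.1.

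$F$ is *lower hemicontinuous* (l.h.c.) if its restriction to each segment is lower semicontinuous for the weak topology of $E^*$. A single-valued $F$ is *demicontinuous* if it is norm-to-weak continuous. It is *coercive* if $\langle F(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Definition 2.2** $F$ has *property (P)* on $K$ if the following two conditions hold.

(P1) For $x,y\in K$, the number $\Phi(x,y):=\langle x^*,f(x,y)\rangle$ does not depend on $x^*\in F(x)$, and $\Phi(\cdot,y)$ is continuous on each polytope in $K$.

(P2) If $x_\alpha\rightharpoonup x$ is a bounded net in $K$ with $\liminf_\alpha\Phi(x_\alpha,x)\ge0$, then $\limsup_\alpha\Phi(x_\alpha,y)\le\Phi(x,y)$ for all $y\in K$.

Condition (P2) is pseudomonotonicity in the sense of Brézis [5].

**Definition 2.3** $Z$ is *thin* if there is $w\in E$ with $\inf_{z\in Z}\langle z,w\rangle>-\infty$ such that, for every $\varepsilon>0$, the origin lies in the weak closure of
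$$S(w,\varepsilon)=\{e\in E:\ \|e\|=1,\ \ |\langle z,e\rangle|\le\varepsilon(1+|\langle z,w\rangle|)\ \ \forall z\in Z\}.$$

**Remark 2.4** For bounded $Z$ one may take $w=0$. Such a set is not thin exactly when $\sup_{z\in Z}|\langle z,\cdot\rangle|$ is an equivalent norm on some closed subspace of finite codimension. Indeed, every weak neighborhood of $0$ contains a closed subspace of finite codimension, and the distance from a weakly null net to any such subspace tends to zero.

In particular, balls are not thin. Neither is the positive part of the unit ball of $L^q(0,1)$, $1<q<\infty$, although it has empty interior. If $\dim E=\infty$, every norm compact set is thin.

We need two standard tools.

**Lemma 2.5** [10] *Let $Q$ be a nonempty compact convex set. Let $\Psi:Q\times Q\to\mathbb R$ vanish on the diagonal, be u.s.c. in the first variable and be convex in the second. Then some $x\in Q$ satisfies $\Psi(x,y)\ge0$ for all $y\in Q$.*

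**Lemma 2.6** *Let $w\in E$, and let $S_1,S_2,\dots$ be sets of unit vectors, each with $0$ in its weak closure. Then there are $e_j\in S_j$ and $e_j^*\in E^*$ such that*
$$e_j\rightharpoonup0,\qquad \|e_j^*\|\le4,\qquad\langle e_i^*,e_j\rangle=\delta_{ij},\qquad\langle e_j^*,w\rangle=0,$$
*and the $e_j^*$ separate the points of the closed linear span of the $e_j$.*

*Proof* This is Mazur's construction. By [1, Lemma 1.5.1], we can choose $e_j\in S_j$ inductively so that $\|y+\lambda e_j\|\ge(1-\varepsilon_j)\|y\|$ for all $\lambda\in\mathbb R$ and $y\in\operatorname{span}\{w,e_1,\dots,e_{j-1}\}$, where $\prod_j(1-\varepsilon_j)\ge\frac12$. The partial sum projections then have norm at most $2$. Hence $(e_j)$ is a basic sequence, and the Hahn–Banach theorem provides the $e_j^*$. Every weak cluster point of $(e_j)$ has zero coordinates, so $e_j\rightharpoonup0$ by reflexivity. □

## 3 Existence Theorems

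We work under one of three hypotheses.

**(F1)** $D$ is open, $F$ is l.h.c. and $(f,Z)$-quasimonotone on $D$, and for every $x\in K$ the set $A(x)^*Z$ is not collinear.

**(F2)** $D=K$ and $f(x,y)=y-x$. The mapping $F$ is single-valued, Lipschitz on bounded sets and $Z$-quasimonotone. The restrictions of the elements of $Z$ to $\operatorname{span}(K-K)$ are not collinear.

**(F3)** $D=K$ and $f(x,y)=y-x$. The mapping $F$ is single-valued, demicontinuous, bounded on bounded sets and $Z$-quasimonotone. The set $Z$ is connected and not thin.

For $f(x,y)=y-x$, the last condition in (F1) just says that $Z$ contains three non-collinear points.

Case (F2) rests on the following inequality, which says that the failure of monotonicity is quadratic. It plays the role that Dubinskii's semibounded variation plays elsewhere (see [16]).

**Lemma 3.1** *Assume (F2), and let $z_0,z_1,z_2\in Z$ be non-collinear on $\operatorname{span}(K-K)$. For each bounded convex $K'\subset K$ there is $C\ge0$ such that, for $x,y\in K'$ and $d=y-x$,*
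$$\langle F(y)-F(x),d\rangle\ge-C\int_0^1\sum_{i=0}^2\langle F(x+\tau d)-z_i,d\rangle^2\,d\tau.\tag{3.1}$$

*Proof* Choose $w_1,w_2\in\operatorname{span}(K-K)$ with $\langle z_i-z_0,w_j\rangle=\delta_{ij}$ for $i,j=1,2$. After enlarging $K'$, we may assume that $w_1,w_2\in\operatorname{span}(K'-K')$. Let $L$ be a Lipschitz constant of $F$ on $K'$.

Given $x,y$, take a polytope $Q\subset K'$ containing them such that $M=\operatorname{span}(Q-Q)$ contains $w_1,w_2$. By Rademacher's theorem, $G(u)=F(u)|_M$ is differentiable at almost every $u$ in the relative interior of $Q$. At such a point put
$$q(e)=\langle G'(u)e,e\rangle,\qquad \ell_i=(F(u)-z_i)|_M.$$
Then $|q(e)|\le L\|e\|^2$.

The determinants $\Delta_{ij}=\ell_i(w_1)\ell_j(w_2)-\ell_i(w_2)\ell_j(w_1)$ satisfy $\Delta_{01}+\Delta_{12}+\Delta_{20}=1$. So $|\Delta_{ij}|\ge\frac13$ for some pair $i,j$. By Cramer's rule, there are $b_i,b_j\in\operatorname{span}\{w_1,w_2\}$ biorthogonal to $\ell_i,\ell_j$, with norms at most a constant $C_0$ independent of $u$ and $Q$.

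We have $q\ge0$ on $\ker\ell_i$; this is the first-order condition of [15]. Indeed, for $e\in\ker\ell_i$ and $e_t=e+t^2b_i$ we have $\ell_i(e_t)>0$. Hence, for small $t>0$,
$$0\le\langle F(u+te_t)-z_i,e_t\rangle=tq(e)+o(t).$$
Likewise $q\ge0$ on $\ker\ell_j$.

Put $b=\ell_i(d)b_i-\ell_j(d)b_j$. Then $d-b\in\ker\ell_i$ and $d+b\in\ker\ell_j$. The parallelogram identity gives
$$q(d)=\tfrac12q(d-b)+\tfrac12q(d+b)-q(b)\ge-2LC_0^2\big(\ell_i(d)^2+\ell_j(d)^2\big).$$

If $x,y$ lie in the relative interior of $Q$, Fubini's theorem allows us to integrate this estimate along almost every small translate of $[x,y]$. Both sides of (3.1) are continuous in $(x,y)$, so (3.1) holds on all of $Q$ with $C=2LC_0^2$. □

**Theorem 3.2** *Each of (F1), (F2) and (F3) implies that $F$ has property (P) on $K$.*

*Proof* **Case (F1).** Fix $x\in K$ and $x^*\in F(x)$. Let $M$ be any finite-dimensional subspace so large that the functionals $\hat z=(A(x)^*z)|_M$, $z\in Z$, are not collinear. Put $p=(A(x)^*x^*)|_M$.

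For a net $x_\alpha\rightharpoonup x$ in $K$ and $x_\alpha^*\in F(x_\alpha)$, set
$$\delta_\alpha=\langle x_\alpha^*,f(x_\alpha,x)\rangle,\qquad\xi_\alpha=(A(x_\alpha)^*x_\alpha^*)|_M.$$
Then $\langle x_\alpha^*,f(x_\alpha,x+d)\rangle=\delta_\alpha+\xi_\alpha(d)$ whenever $d\in M$ and $x+d\in D$. We claim that
$$\delta_\alpha\to0\quad\text{and}\quad\xi_\alpha\to p\tag{3.2}$$
if either (a) $\liminf\delta_\alpha\ge0$, or (b) all $x_\alpha$ lie in $x+M$.

Let $N_\alpha=1+|\delta_\alpha|+\|\xi_\alpha\|$. It suffices to prove (3.2) along each subnet for which $(1,\delta_\alpha,\xi_\alpha)/N_\alpha$ has a limit $(\lambda,\delta,\xi)$. In case (a) we have $\delta\ge0$. In case (b) we have $\|x_\alpha-x\|\to0$ and $\delta_\alpha=\xi_\alpha(x-x_\alpha)$, so $\delta=0$.

We show that, for $z\in Z$ and $d\in M$,
$$\delta+(\xi-\lambda\hat z)(d)>0\ \Longrightarrow\ (p-\hat z)(d)\ge0.\tag{3.3}$$
Let $y=x+td\in D$ with $0<t\le1$. Since $\delta\ge0$, the premise gives
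$$\langle x_\alpha^*-z,f(x_\alpha,y)\rangle/N_\alpha\to\delta+t(\xi-\lambda\hat z)(d)>0.$$
So eventually $\langle y^*-z,f(x_\alpha,y)\rangle\ge0$ for all $y^*\in F(y)$. In the limit, $\langle y^*-z,A(x)d\rangle\ge0$. Letting $t\downarrow0$ and using lower hemicontinuity proves (3.3).

If $\delta>0$, then (3.3) applies to all small $d$. This gives $\hat z=p$ for every $z$, which is impossible. Hence $\delta=0$, and (3.3) shows that $p-\hat z$ is a multiple of $\xi-\lambda\hat z$ whenever the latter is nonzero.

If $\lambda=0$, then $\xi\ne0$ and all $\hat z$ lie on the line $p+\mathbb R\xi$, which is again impossible. Hence $\lambda>0$. If $p\ne\xi/\lambda$, then every $\hat z$ lies on the line through $p$ and $\xi/\lambda$. Therefore $p=\xi/\lambda$, which proves (3.2).

Given $y\in K$, choose $M$ to contain $y-x$. Constant nets show that $\Phi$ is well defined. Case (b) gives continuity on polytopes, and case (a) gives (P2).

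**Cases (F2) and (F3): a common step.** Here (P1) is clear. Suppose that (P2) fails for a bounded net $x_\alpha\rightharpoonup x$ and a point $y=x+w\in K$. After passing to a subnet, there are numbers $c',c$ with
$$\langle F(x),w\rangle<c'<c<\liminf_\alpha\langle F(x_\alpha),y-x_\alpha\rangle.$$
Let $t\in(0,1)$ be so small that $\langle F(x+tw),w\rangle<c'$. Put $e_\alpha=x_\alpha-x$ and
$$d_\alpha=tw-e_\alpha=t(y-x_\alpha)+(1-t)(x-x_\alpha).$$
Then $x_\alpha+d_\alpha=x+tw$, and eventually
$$\langle F(x_\alpha),d_\alpha\rangle>tc,\qquad\langle F(x_\alpha+d_\alpha),d_\alpha\rangle<tc'.\tag{3.4}$$

**Case (F2).** Let $K'\subset K$ be a bounded convex set containing $x$, $y$ and the net. Fix $\alpha$ such that (3.4) holds and $|\langle z_i,e_\alpha\rangle|\le t$ for $i=0,1,2$.

On some subinterval of $[0,1]$, the function $\tau\mapsto\langle F(x_\alpha+\tau d_\alpha),d_\alpha\rangle$ goes from $tc$ to $tc'$ while staying in $[tc',tc]$. Applying (3.1) to the corresponding segment gives
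$$t(c-c')\le3C\Big(|c|+|c'|+1+\max_i|\langle z_i,w\rangle|\Big)^2t^2.$$
This is false for small $t$.

**Case (F3).** By (3.4) and $Z$-quasimonotonicity, eventually
$$\langle z,d_\alpha\rangle\notin[tc',tc]\quad\text{for all } z\in Z.$$
In the limit, $\langle z,w\rangle\notin(c',c)$. Put $c_0=(c+c')/2$. Since $Z$ is connected, $\langle z,w\rangle-c_0$ has a constant sign $\sigma$ on $Z$. In particular, $\sigma w$ is bounded below on $Z$.

For large $\alpha$, the function $\langle z,d_\alpha\rangle-tc_0$ also has a constant sign on $Z$. Testing at one fixed $z$ shows that this sign is eventually $\sigma$. Thus eventually
$$\sigma\langle z,e_\alpha\rangle<t\,|\langle z,w\rangle-c_0|,\qquad\forall z\in Z.\tag{3.5}$$

For the opposite estimate, pass to a subnet along which $F(x_\alpha)\rightharpoonup\xi$ and $\langle F(x_\alpha),x-x_\alpha\rangle\to\delta\ge0$. Then $\delta+\langle\xi,w\rangle>c$. The argument for (3.3) gives, for $d\in K-x$ and $z\in Z$,
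$$\langle z,d\rangle<\delta+\langle\xi,d\rangle\ \Longrightarrow\ \langle z,d\rangle\le\langle F(x),d\rangle.$$
Apply this to $d'_\alpha=tw+(1-t)e_\alpha\in K-x$. Eventually $\delta+\langle\xi,d'_\alpha\rangle>tc$ and $\langle F(x),d'_\alpha\rangle<tc'$. So $\langle z,d'_\alpha\rangle-tc_0$ has no zero on $Z$, and as before its sign is eventually $\sigma$. Thus eventually
$$-\sigma\langle z,e_\alpha\rangle<\frac t{1-t}\,|\langle z,w\rangle-c_0|,\qquad\forall z\in Z.\tag{3.6}$$

Here $t$ is arbitrarily small. If $\|e_\alpha\|$ stayed away from zero along a subnet, then (3.5) and (3.6) would place the weakly null net $e_\alpha/\|e_\alpha\|$ eventually in each $S(\sigma w,\varepsilon)$. Then $Z$ would be thin. Hence $x_\alpha\to x$ in norm, so $\delta=0$ and $\xi=F(x)$. This contradicts $\langle F(x),w\rangle<c<\delta+\langle\xi,w\rangle$. □

Under (P), write
$$\Psi_\zeta(x,y)=\Phi(x,y)-\langle\zeta,f(x,y)\rangle+g(x,y)+h(x,y).$$
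For unbounded $K$ we use the coercivity condition of [17].

**(A)** There is $n_0$ such that for each $x\in K$ with $\|x\|>n_0$, some $y\in K$ satisfies $\|y\|<\|x\|$ and $\Psi_\zeta(x,y)\le0$.

**Theorem 3.3** *Assume one of (F1)–(F3), and let $\zeta\in E^*$. If $K$ is bounded or (A) holds, then problem (2.1) has a solution.*

*Proof* First let $K$ be bounded. For each nonempty finite set $\alpha\subset K$, Lemma 2.5 and (P1) give $x_\alpha\in\operatorname{conv}\alpha$ with $\Psi_\zeta(x_\alpha,\cdot)\ge0$ on $\operatorname{conv}\alpha$. Order these sets by inclusion and pass to a subnet with $x_\alpha\rightharpoonup x\in K$. For each $y\in K$, eventually $\Psi_\zeta(x_\alpha,y)\ge0$.

The bifunction $\Psi_\zeta-\Phi$ is weakly u.s.c. in its first variable and vanishes on the diagonal. Taking $y=x$ therefore gives $\liminf\Phi(x_\alpha,x)\ge0$. By (P2),
$$\Psi_\zeta(x,y)\ge\limsup_\alpha\Psi_\zeta(x_\alpha,y)\ge0,\qquad\forall y\in K.$$

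If $K$ is unbounded, take a solution $x$ on the set $K_m=\{y\in K:\|y\|\le m\}$, where $m>n_0$ and $K_m\neq\emptyset$. There is $y_0\in K$ with $\|y_0\|<m$ and $\Psi_\zeta(x,y_0)=0$: use $y_0=x$ if $\|x\|<m$, and (A) otherwise. The convex function $\Psi_\zeta(x,\cdot)$ has a local minimum at $y_0$, so it is nonnegative on $K$. □

We now determine exactly which right-hand sides a given set $Z$ guarantees for equations.

**Theorem 3.4** *Let $\dim E=\infty$ and $\zeta\in E^*$. The following are equivalent:*

(i) *$\zeta\in F(E)$ for every coercive, demicontinuous, $Z$-quasimonotone $F:E\to E^*$;*

(ii) *$\zeta\in\overline Z$, or $Z\cup\{\zeta\}$ is not collinear.*

*If (ii) fails, there is a counterexample to (i) that is norm continuous and bounded on bounded sets.*

*Proof* (ii)⇒(i). We may assume that $\zeta=0$.

If $0\in\overline Z$, then $F$ is quasimonotone. By [4], the variational inequality of a quasimonotone hemicontinuous mapping on a nonempty weakly compact convex set has a solution. On a large ball, coercivity forces this solution into the interior, so it is a zero of $F$.

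Otherwise $Z$ contains linearly independent $z_1,z_2$. By coercivity and Brouwer's theorem, there is a bounded net $(x_M)$, indexed by the finite-dimensional subspaces, with $x_M\in M$ and $F(x_M)|_M=0$. Pass to a subnet with $x_M\rightharpoonup x$. If $\langle z_i,d\rangle<0$ and $t>0$, then
$$\langle F(x_M)-z_i,x+td-x_M\rangle\to-t\langle z_i,d\rangle>0.$$
As in (3.3), this gives $\langle F(x)-z_i,d\rangle\ge0$. Hence $F(x)\in\mathbb Rz_1\cap\mathbb Rz_2=\{0\}$.

(i)⇒(ii). Suppose that (ii) fails. Then $Z\subset\{\zeta+tv:|t|\ge5\}$ for some $v\ne0$. We construct a continuous coercive mapping $F_0$, bounded on bounded sets, such that $v/2\notin F_0(E)$ and $F_0-tv$ is quasimonotone for all $t\notin(-2,5)$. Then $F=F_0+\zeta-v/2$ violates (i).

*Step 1: construction.* Fix $w$ with $\langle v,w\rangle=1$, put $X=\ker v$, and write $x=sw+u$ as $(s,u)\in\mathbb R\times X$. Apply Lemma 2.6 with each $S_j$ equal to the unit sphere of $X$. Let $C$ be the closed convex hull of the $e_j$; it contains $0$.

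Define $\gamma:\mathbb R\to C$ by $\gamma(2^{1-j})=e_j$ and affine interpolation, with $\gamma=e_1$ on $[1,\infty)$ and $\gamma=0$ on $(-\infty,0]$. Define $\Lambda:X\to\ell^2$ by $\Lambda u=\big(\frac13\,2^{1-j}\langle e_j^*,u\rangle\big)_j$. Then $\Lambda\gamma$ is $1$-Lipschitz.

Let $m(u)$ be the distance from $u$ to $C$ in an equivalent Fréchet differentiable norm on $X$, which exists by [20]. The convex function $m^2/2$ is touched from above at each point by a differentiable function, so it is of class $C^1$. Put
$$r(s,u)=\big(\|\Lambda(u-\gamma(s))\|^2+m(u)^2\big)^{1/2}.$$
This function is convex in $u$ and $1$-Lipschitz in $s$, and it vanishes only when $u=\gamma(s)$.

Let $G(s,u)\in X^*$ be the derivative of $r^2/2$ in $u$. It is continuous and bounded on bounded sets, and convexity gives
$$\langle G(s,u),u'-u\rangle\le r(s,u)\big(r(s,u')-r(s,u)\big).\tag{3.7}$$
Define $F_0=(b,G)\in\mathbb R\times X^*$, where $v$ corresponds to $(1,0)$ and
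$$b(s,u)=\begin{cases}s,&s\le0,\\ \max\{s,\ 1-24\,r(s,u)/s\},&s>0.\end{cases}$$

*Step 2: continuity, coercivity and the omitted value.* Continuity of $b$ needs checking only at $s=0$. Near $(0,u)$ with $u\ne0$, the function $r$ stays away from zero, so $b=s$ there.

If $2^{-j}\le s\le2^{1-j}$, then coordinate $j$ or $j+1$ of $\gamma(s)$ is at least $\frac12$. For $\|u\|\le\frac1{16}$ this gives $r(s,u)\ge2^{-j}/12\ge s/24$. Thus $b=s$ near the origin as well.

Coercivity follows from
$$\langle F_0(x),x\rangle\ge s^2+\tfrac12r(s,u)^2-\tfrac12r(s,0)^2,$$
since $C$ and $r(\cdot,0)$ are bounded.

If $G(s,u)=0$, then (3.7) with $u'=\gamma(s)$ gives $r(s,u)=0$, and so $b(s,u)\notin(0,1)$. Hence $v/2\notin F_0(E)$.

*Step 3: quasimonotonicity.* Suppose that $F_0-tv$ is not quasimonotone. Then there are points $(s,u)$ and $(s',u')$ such that
$$(b-t)\Delta+\langle G,u'-u\rangle>0>(b'-t)\Delta+\langle G',u'-u\rangle,\tag{3.8}$$
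where $\Delta=s'-s$ and primes denote values at the second point. By symmetry we may assume that $\Delta\ge0$.

Put $a=\Lambda(u-\gamma(s))$. The Lipschitz bound for $\Lambda\gamma$ and the analogue of (3.7) for $m$ give
$$\langle G'-G,u'-u\rangle\ge\|a'-a\|^2-\|a'-a\|\Delta+(m'-m)^2\ge\tfrac12(r'-r)^2-\tfrac12\Delta^2.$$
Together with (3.8), this shows that $\Delta>0$ and that $\mu=(r'-r)/\Delta$ satisfies
$$b-b'>\tfrac12(\mu^2-1)\Delta.\tag{3.9}$$

Since $b'\ge s'$, inequality (3.9) excludes $b=s$. Hence $0<s<b=1-Nr\le1$, where $N=24/s>1$. Also $b'\ge1-Nr'$, so $b-b'\le N\mu\Delta$. Now (3.9) gives $\mu^2-1<2N\mu$, and therefore $-1<\mu<3N$.

By (3.7), (3.8) and the Lipschitz bound for $r$ in $s$,
$$b'+r'(\mu-1)<t<b+r(\mu+1)\le1+4Nr<5.$$
If $\mu\ge1$, then $t>0$. If $\mu<1$, then $r'<r+\Delta<s'$, so $t>s'-2s'=-s'$. Finally, (3.9) gives $1-s'>-s'/2$, that is, $s'<2$. In both cases $t\in(-2,5)$. □

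The next theorem shows that (F3) is exact for connected sets.

**Theorem 3.5** *For a connected set $Z$, the following are equivalent:*

(i) *$Z$ is not thin;*

(ii) *for every nonempty bounded closed convex $K$, every bounded demicontinuous $Z$-quasimonotone $F:K\to E^*$ and every $\zeta\in E^*$, some $x\in K$ satisfies*
$$\langle F(x)-\zeta,y-x\rangle\ge0,\qquad\forall y\in K.\tag{3.10}$$

*For every thin $Z$, connected or not, (ii) fails for a locally Lipschitz $F$.*

*Proof* Theorem 3.3 gives (i)⇒(ii). Let $Z$ be thin, with $w$ as in Definition 2.3 and $\langle z,w\rangle\ge-m$ on $Z$, where $m\ge0$. Put
$$\kappa=122^{-3/2}/16,\qquad\theta=\kappa/250,\qquad R=2m+2+1/\theta.$$

*Step 1: the constraint set.* Apply Lemma 2.6 with $S_j=S(w,\theta8^{-j})$. Put $x_j=e_j+2^{-j}w$ and
$$K=\Big\{\sum_{j\ge1}c_jx_j:\ c_j\ge0,\ \sum_jc_j\le1\Big\}.$$
Since $x_j\rightharpoonup0$, the convex set $K$ is weakly compact. The coefficients of $x\in K$ are $c_j=\langle e_j^*,x\rangle$. Define
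$$v=\sum_j2^{-j}e_j^*,\qquad a=\sum_j4^{-j}e_j^*,\qquad \Lambda x=\big(\langle a,x\rangle,\ 4^{-1}\langle e_1^*,x\rangle,\ 4^{-2}\langle e_2^*,x\rangle,\dots\big)\in\ell^2.$$
We index $\ell^2$ from $0$ and write $|d|=\|\Lambda d\|$. By the choice of the $e_j$,
$$\big|\langle z,d\rangle-\langle z,w\rangle\langle v,d\rangle\big|\le\theta\,(1+|\langle z,w\rangle|)\,|d|,\qquad z\in Z,\ d\in K-K.\tag{3.11}$$

*Step 2: the mapping.* For $k\ge1$, define a convex $5$-Lipschitz function on $\ell^2$ by
$$\pi_k(u)=u_k+4u_{k+1}-\tfrac14u_0-\tfrac12+\tfrac18\Big(\sqrt{1+\|u\|^2}-1\Big).$$
Its Hessian is at least $2\kappa I$ on the ball of radius $11$. By convexity, if $\|u\|\le10$ and $\rho=\|u'-u\|$, then
$$\pi_k(u')-\pi_k(u)-\langle\nabla\pi_k(u),u'-u\rangle\ge\kappa\rho\min\{\rho,1\}.\tag{3.12}$$

For $x\in K$ put $p_k(x)=\pi_k(4^k\Lambda x)$ and $P_k=\max\{p_k,0\}$. The vector $u=4^k\Lambda x$ satisfies $\|u\|\le\sqrt2\,u_0$, so
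$$p_k(x)\le c_k+c_{k+1}-\tfrac12-\tfrac1{20}\|u\|.$$
Thus $P_k\le\frac12$, and $P_k(x)>0$ forces $\|u\|\le10$ and $c_k+c_{k+1}>\frac12$. In particular, at most two of the $P_k$ are nonzero at any point. Since $c_k\to0$ and $\|e_k^*\|\le4$, only finitely many are nonzero near any point. On the edge $[x_k,x_{k+1}]$ we have $u_0\le1$, and hence $P_k\ge\frac14$.

Define
$$\psi=\sum_kP_k^2,\qquad\Gamma(x)=\sum_kP_k(x)\,\Lambda^*\nabla\pi_k(4^k\Lambda x),$$
$$F=\tfrac1{50}\Gamma+(\psi-R)v,\qquad\zeta=-a+\big(\tfrac1{16}-R\big)v.$$
Then $0\le\psi\le\frac12$ and $|\langle\Gamma(x),d\rangle|\le5|d|$. The mapping $F$ is bounded and locally Lipschitz.

*Step 3: $Z$-quasimonotonicity.* Let $x,y\in K$ and $d=y-x$. Apply (3.12) at each endpoint where $P_k>0$, and discard the nonnegative term $(P_k(y)-P_k(x))(p_k(y)-p_k(x))$. This gives
$$\langle\Gamma(y)-\Gamma(x),d\rangle\ge\kappa|d|\sum_k\big(P_k(x)+P_k(y)\big)\min\{4^k|d|,1\}\ge\frac\kappa5\,|d|\,|\psi(y)-\psi(x)|.$$
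So if $|\langle v,d\rangle|\le\theta|d|$, then $\langle F(y)-F(x),d\rangle\ge0$.

Suppose instead that $|\langle v,d\rangle|>\theta|d|$. For $x'\in\{x,y\}$ and $z\in Z$, (3.11) gives
$$\Big|\langle F(x')-z,d\rangle+\big(R+\langle z,w\rangle-\psi(x')\big)\langle v,d\rangle\Big|\le\Big(\frac1{10\theta}+1+|\langle z,w\rangle|\Big)|\langle v,d\rangle|.$$
Here $R+\langle z,w\rangle-\psi(x')\ge\frac1\theta+\frac32+|\langle z,w\rangle|$. Hence $\langle F(x)-z,d\rangle$ and $\langle F(y)-z,d\rangle$ both have the sign of $-\langle v,d\rangle$. In either case the implication in Definition 2.1 holds.

*Step 4: there is no solution.* Suppose that $x=\sum_jc_jx_j$ solves (3.10), so that $x$ minimizes the functional $F(x)-\zeta$ on $K$. Put $\tau=\frac1{16}-\psi(x)$. Since $|x_j|=\sqrt2\cdot4^{-j}$,
$$V_j:=\langle F(x)-\zeta,x_j\rangle=(1+\beta_j)4^{-j}-\tau2^{-j},\qquad\text{where } |\beta_j|<\tfrac15.$$

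If $\tau\le0$, then all $V_j$ are positive, so $x=0$. But $\psi(0)=0$ gives $\tau=\frac1{16}$, a contradiction.

If $\tau>0$, then $\min_jV_j$ is attained and negative. So $\sum_jc_j=1$, and $c_j>0$ only at minimizing indices. Moreover,
$$V_j-V_{j+1}=2^{-j-1}(\sigma_j-\tau),\qquad\sigma_j=2^{-j}\big(\tfrac32+2\beta_j-\tfrac12\beta_{j+1}\big)\in(2^{-j},2^{1-j}).$$
The sequence $\sigma_j$ is strictly decreasing, so the minimizing indices lie in some pair $\{k,k+1\}$. Thus $x\in[x_k,x_{k+1}]$ and $\psi(x)\ge\frac1{16}$, which contradicts $\tau>0$. □

**Remark 3.6** Carry out this construction in $E=\ell^2$ with $w=0$, the standard basis, and $Z=\{z:|z_j|\le\theta8^{-j}\ \forall j\}$. Then $K$ has dense span, and the restrictions of $Z$ to $\operatorname{span}(K-K)$ span an infinite-dimensional space. So the open domain in (F1) cannot be dropped, and the Lipschitz condition in (F2) cannot be replaced by a local one. We do not characterize the disconnected sets that satisfy Theorem 3.5(ii).

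## 4 Existence of Optimal Controls

Let $U$ be a nonempty closed convex subset of a reflexive Banach space $V$, and let $W$ be a Banach space. Suppose that $B:V\to E^*$ and $\Sigma:E\to W$ map weakly convergent sequences to norm convergent ones. Let $\operatorname{Sol}(u)$ be the set of $x$ that solve (2.1) with $\zeta=B(u)$. As in [17], for $\Upsilon\in W$ and $\epsilon>0$ we consider
$$\min\big\{\|\Sigma(x)-\Upsilon\|^2+\epsilon\|u\|^2:\ u\in U,\ x\in\operatorname{Sol}(u)\big\}.\tag{4.1}$$

**Theorem 4.1** *Assume one of (F1)–(F3). Suppose that $K$ is bounded or that the following condition holds:*

**(B)** *For each bounded $U_0\subset U$ there is $n_0$ such that, for $u\in U_0$ and $x\in K$ with $\|x\|>n_0$, some $y\in K$ satisfies $\|y\|<\|x\|$ and $\Psi_{B(u)}(x,y)<0$.*

*Then $\operatorname{Sol}$ has nonempty weakly compact values and a weakly sequentially closed graph, and problem (4.1) has a solution.*

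*Proof* The values are nonempty by Theorem 3.3. The hypotheses make $\operatorname{Sol}(U_0)$ bounded for each bounded $U_0\subset U$.

Let $u_n\rightharpoonup u$ in $U$, and let $x_n\in\operatorname{Sol}(u_n)$ satisfy $x_n\rightharpoonup x$. We have $B(u_n)\to B(u)$, and $f(x_n,y)$ is bounded. Hence
$$\liminf_n\Psi_{B(u)}(x_n,y)\ge0,\qquad\forall y\in K.$$
Taking $y=x$ gives $\liminf_n\Phi(x_n,x)\ge0$. Then (P2) gives $\Psi_{B(u)}(x,y)\ge0$ for all $y\in K$. So the graph is weakly sequentially closed, and the values are weakly compact.

Along a minimizing sequence for (4.1), the controls are bounded because $\epsilon>0$. Hence the states are bounded too, and a subsequence converges weakly to an admissible pair. The cost is weakly sequentially lower semicontinuous, so this pair is optimal. □

In contrast with [17, Theorem 4.2], the set $Z$ is unrelated to $B$, quasimonotonicity replaces pseudomonotonicity, and $h$ need not vanish. In exchange, (F1)–(F3) ask for more than lower hemicontinuity on $K$. Remark 3.6 shows that some additional condition is unavoidable once $Z$ is unrelated to the data.

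## 5 Application to Hemivariational Inequalities

Let $T$ be a compact linear operator from $E$ into a Banach space $Y$. Let $J:Y\to\mathbb R$ be locally Lipschitz with Clarke derivative $J^0$, and let $\varphi:K\to\mathbb R$ be convex and lower semicontinuous. We seek $x\in K$ and $x^*\in F(x)$ such that
$$\langle x^*-\zeta,y-x\rangle+\varphi(y)-\varphi(x)+J^0(Tx;Ty-Tx)\ge0,\qquad\forall y\in K.\tag{5.1}$$

**Corollary 5.1** *Let $K$ be bounded, and suppose that $F$, $F-z_1$ and $F-z_2$ are quasimonotone on $D$. Assume one of the following:*

(i) *$D$ is open, $F$ is l.h.c., and $z_1,z_2$ are linearly independent;*

(ii) *$D=K$, $F$ is single-valued and Lipschitz, and $z_1,z_2$ are linearly independent on $\operatorname{span}(K-K)$.*

*Then (5.1) has a solution for every choice of $T$, $J$, $\varphi$ and $\zeta$. The associated control problem (4.1) also has a solution.*

*Proof* The function $J^0$ is jointly u.s.c. and sublinear in its second variable [9, Proposition 2.1.1]. Hence $g(x,y)=\varphi(y)-\varphi(x)$ and $h(x,y)=J^0(Tx;Ty-Tx)$ satisfy the standing assumptions. Apply Theorems 3.3 and 4.1 with $Z=\{0,z_1,z_2\}$. □

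The functionals $z_1,z_2$ may be arbitrarily small, and they do not depend on $J$ or $T$. We close with an elementary example that separates our stability hypothesis from the earlier ones.

**Example 5.2** Let $E$ be a Hilbert space with $\dim E\ge2$, let $\|v\|=1$, and put
$$F(x)=x+\psi(x)v,\qquad\psi(x)=3\max\{1-\|x-24v\|,\,0\}.$$
We claim that $F-z$ is quasimonotone whenever $\|z\|\le1$. A violating pair $x,y$, with $d=y-x$, would satisfy
$$\|d\|^2<|\psi(y)-\psi(x)|\,|\langle v,d\rangle|\le3\min\{\|d\|,1\}\,|\langle v,d\rangle|.$$
Hence $\|d\|<3|\langle v,d\rangle|$ and $\|d\|<3$, and one of the two points lies within distance $1$ of $24v$. So $F(x)-z$ and $F(y)-z$ both lie within distance $8$ of $24v$. Their products with $d$ then both have the sign of $\langle v,d\rangle$, a contradiction.

Thus (F1) holds with $D=E$, for every $K$. On the other hand, $F(24v)=27v$ and $F(25v)=25v$, so $F-26v$ is not quasimonotone and $F$ is not monotone. By [12], $F$ is not stably quasimonotone on $E$ with respect to the range of any nonzero linear control operator.
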